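# Consistency of nearest neighbor classification under uncertainty sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty sampling buys the label of a point when its nearest queried neighbors disagree. Dasgupta (2012) left open whether such rules keep the nearest neighbor classifier consistent when labels are noisy. We show that in finite dimension, under mild regularity conditions, they do, and that they also repair every other strategy. Any sampler that explores at rate $1/n$, and that queries unless more than a $\theta$ fraction of the neighbors agree, is strongly consistent if $\theta>1/\sqrt2$ and $\log\log n\ll k_n\ll\log n$. The constant $1/\sqrt2$ and the order $\log\log n$ are sharp, and the result is false in general metric spaces.

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent copies of a pair $(X,Y)$, where $X$ has law $\mu$ on a metric space $(\mathcal X,d)$ and $Y\in\{0,1\}$ has conditional mean $\eta(X)$. Write $h^*$ for the Bayes classifier and $R^*$ for its risk. A *selective sampler* looks at each $X_n$ in turn and chooses whether to pay for $Y_n$. The classifier $T_n$ takes a majority vote over the $k_n$ nearest points whose labels were bought. It is *consistent* if its risk $R_n$ tends to $R^*$ in expectation, and *strongly consistent* if it does so almost surely.

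The standard heuristic for choosing labels is uncertainty sampling (Lewis and Gale, 1994). Here is a nearest neighbor version, with a parameter $1/2<\theta<1$.

**(S$_\theta$)** Poll the nearest queried neighbors of $X_n$. If neither label gets more than a $\theta$ fraction of the votes, query $Y_n$. Otherwise, query it with probability $1/n$.

The last clause supplies a minimal amount of exploration:

**(R0)** Whatever the history, $Y_n$ is queried with probability at least $1/n$.

Dasgupta (2012) proved that (R0) makes any strategy consistent on noiseless problems with a negligible class boundary. With noise, he gave a strategy that obeys (R0) and drives the 1-NN risk to $1-R^*$. He suggested that a query probability depending only on the homogeneity of the neighboring labels might avoid this, but left the question open because of the long-range dependence that such rules create. His own remedy is to split the labels into two groups, one to guide the sampler and one to make predictions. No label may serve both purposes.

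We prove that uncertainty sampling needs no such split. In fact, the first clause of (S$_\theta$) works as a generic safeguard. If $\theta>1/\sqrt2\approx0.707$, then adding this clause and (R0) to *any* strategy makes the ordinary $k_n$-NN classifier strongly consistent (Theorem 1). This holds in every doubling metric space, and it covers every density on Euclidean space with $\eta$ continuous almost everywhere. The number of neighbors need only outgrow $\log\log n$.

For smaller $\theta$, we determine how much noise the safeguard tolerates. It protects almost every point whose noise level $\min(\eta,1-\eta)$ is below

$$
\beta(\theta)=\begin{cases}1/2&\text{if }\theta>1/\sqrt2,\\[2pt] 1-\dfrac1{2\theta}&\text{if }\theta\le1/\sqrt2.\end{cases}
$$

No larger value is possible for $\theta\ne1/\sqrt2$, even on the line (Theorem 7). So the tolerance does not depend on the dimension, and it jumps from about $0.293$ to $1/2$ as $\theta$ passes $1/\sqrt2$. Where the noise level is below $1-\theta$, the safeguard asks for a vanishing fraction of the labels (Theorem 6).

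Two further examples mark the limits of the result. The order $\log\log n$ cannot be lowered (Theorem 8). And in general separable metric spaces, the setting in which the question was posed, the answer is negative: the rule that queries unless the neighbors are unanimous can be inconsistent (Theorem 9).

One might hope to prove all this by a union bound. Given the unlabeled data, a test point has only $n$ possible neighborhoods, and this controls the noise under any strategy when $k_n\gg\log n$. But (R0) guarantees only about $\log n$ labels in all, so it calls for $k_n\ll\log n$. In that range a sampler can sort noisy labels by position, and we have to understand how uncertainty sampling prevents this.

### Related work

Goetz and Tewari (2019) extended Dasgupta's counterexample to slowly growing $k_n$ in a pool-based model, and showed that histogram rules are immune to it. Joseph et al. (2013) proved convergence for a heuristic based on disagreement among neighbors. Their labels are deterministic, and they list the noisy case as open.

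Positive results under noise have come from purpose-built procedures (Kontorovich et al., 2016; Dasgupta and Freund, 2023). The closest to (S$_\theta$) is that of Rittler and Chaudhuri (2023), which adapts just once. It uses a first sample to find the region where the vote is close, and predicts there from a fresh second sample.

Dasgupta and So (2024) and Bhattacharjee et al. (2025) prove online consistency of nearest neighbor rules under adaptive sampling, without and with noise respectively. The latter also show that adaptivity can turn noise into spurious patterns. Their positive results require the sampling process to be dominated by a fixed measure. The points queried by a selective sampler need not satisfy this, since their purpose is to concentrate on small sets.

We borrow three tools. Lemma 2 adapts the packing argument of Kulkarni and Posner (1995). Lemma 3 uses a bracketing argument of the kind found in smoothed online learning (Haghtalab et al., 2020). Theorem 7 uses the familiar device of sorting random outcomes by binary search (see, for instance, Ben-Eliezer and Yogev, 2020).

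## 2. Preliminaries

We keep the conventions of Dasgupta (2012). Balls $B(x,r)$ are closed, and $Q_n$ is the multiset of points queried by time $n$. A point $x$ ranks $Q_n$ by distance, with ties going to the later arrival, and $\Gamma_k(x,Q_n)$ consists of the first $k$ points in this ranking. The sequence $(k_n)$ is always nondecreasing.

Let $v_n(x)$ be the fraction of 1-labels in $\Gamma_{k_n}(x,Q_n)$, or $1/2$ if $|Q_n|<k_n$. We say $x$ is *settled on* label $y$ at time $n$ if the share of $y$ in this vote exceeds $\theta$. If $x$ is settled on neither label, it is *contested*. We write $\gamma=1-\theta$.

Let $\mathcal F_n$ be the history up to time $n$, including the sampler's coin tosses. The exploration requirement, in its general form, is:

**(R1)** $\Pr(Y_n\text{ is queried}\mid\mathcal F_{n-1},X_n)\ge a_n$, for a fixed sequence $(a_n)$.

We use two known facts. The first is Lemma 1 of Dasgupta (2012). If (R1) holds, $(\ell_n)$ is a nondecreasing sequence of positive integers with $\ell_n=o(a_1+\cdots+a_n)$, and $B$ is a ball of positive mass, then almost surely $|Q_n\cap B|\ge\ell_n$ for all large $n$.

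For the second, call a subsequence of the queried times a *selection* if the inclusion of time $t$ is decided by $\mathcal F_{t-1}$, $X_t$, and the coins tossed at time $t$. Let $M_i$ be the sum of $Y_t-\eta(X_t)$ over the first $i$ selected times, or over all of them if there are fewer. The maximal form of the Azuma–Hoeffding inequality (Hoeffding, 1963) gives

$$
\Pr\Big(\max_{i\le j}|M_i|\ge a\Big)\le2e^{-2a^2/j}.\tag{1}
$$

## 3. Consistency when contested points are queried

### 3.1. Model and result

Our new requirement concerns contested points only. On settled points the sampler may do anything compatible with (R1), even with knowledge of $\mu$ and $\eta$.

**(R$_\theta$)** There is a constant $b>0$ such that $\Pr(Y_n\text{ is queried}\mid\mathcal F_{n-1},X_n)\ge b$ whenever $X_n$ is contested at time $n-1$.

We make three assumptions.

**(A1)** $(\mathcal X,d)$ is doubling: for some $\lambda$, every ball is covered by $\lambda$ balls of half its radius.

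**(A2)** For $\mu$-almost every $x$, the function $\eta$ is continuous at $x$, and there is $\alpha=\alpha(x)>0$ with $\mu(B(x,r))=O(r^\alpha)$ as $r\to0$.

**(A3)** $k_{2n}/k_n\to1$, $\ k_n/\ln\ln n\to\infty$, and $k_n=o(a_1+\cdots+a_n)$.

By Lebesgue's differentiation theorem, the mass condition in (A2) holds for every density on Euclidean space. It also holds for densities on smooth manifolds. Under (R0), the choice $k_n=\lceil\sqrt{\ln(n+1)}\rceil$ satisfies (A3).

**Theorem 1** *Assume (A1)–(A3), and let the sampler satisfy (R1) and (R$_\theta$). Almost surely, for $\mu$-almost every $x$ with $\min(\eta(x),1-\eta(x))<\beta(\theta)$, we have $T_n(x)=h^*(x)$ for all large $n$. In particular, if $\theta>1/\sqrt2$ then $R_n\to R^*$ almost surely.*

This covers the usual measures of homogeneity. Suppose that when $j$ of the $k$ neighbors have label 1, the query probability is $\max\{1/n,\ f(\min(j,k-j)/k)\}$. Then strong consistency holds whenever $f$ is nondecreasing and is positive somewhere below $1-1/\sqrt2$. Examples are the entropy of the vote, its Gini index, and the minority fraction itself.

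### 3.2. Analysis outline

We follow the vote at a single point $x$. To sort the labels near $x$, a sampler must pass over a very large number of nearby arrivals. It has no time for this while $x$ is contested, because contested regions get queried and their neighborhoods shrink. So the neighbors that $x$ acquires during a contested stretch have typical labels.

The older neighbors may have been arranged adversarially, and the vote can swing as they are pushed out. We bound this swing. If $\theta>1/\sqrt2$, a stretch that begins and ends on the same side never changes the prediction, and a stretch that begins on the correct side cannot end on the wrong one. Finally, the vote is close to $\eta(x)$ infinitely often, so $x$ cannot stay on the wrong side forever.

Throughout, $m$ is a large integer and

$$
N=2^m,\qquad K=k_N,\qquad L=Km^4.
$$

By (A3), $\ln L=o(K)$, and $k_t=(1-o(1))K$ uniformly for $N/4\le t\le N$. Let $\rho_t(x)$ be the distance from $x$ to its $K$th nearest point in $Q_t$, or $\infty$ if there is none. For fixed $N$, this is nonincreasing in $t$.

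A doubling space is separable, so almost every $x$ lies in the support of $\mu$ (Cover and Hart, 1967). For such $x$, the first fact of Section 2, with $\ell_n=2k_n$, shows that almost surely

$$
\rho_{N/4}(x)\to0\quad\text{as }m\to\infty.\tag{2}
$$

Lemmas 2–5 hold almost surely, for $\mu$-almost every $x$. Their error terms may depend on $x$ and on the run of the process, but are uniform over the times mentioned.

### 3.3. A contested point sees few arrivals

The following quantity is the total rate of arrivals in the neighborhood of $x$, counted only while $x$ is contested:

$$
W_N(x)=\sum_{t=N/4}^{N-1}1(x\text{ is contested at time }t)\ \mu\big(B(x,\rho_t(x))\big).
$$

**Lemma 2** *$W_N(x)\le L$ for all large $m$.*

**Proof** Fix $r>0$, and let $W_{N,r}(x)$ be the sum of the terms with $r<\rho_t(x)\le2r$. Take a maximal set of centers with pairwise distances greater than $r/2$. It is countable. Partition $\mathcal X$ into Borel sets $C$, one for each center $c$, with $C\subset B(c,r/2)$.

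Once $C$ holds $K$ queried points, $\rho_t\le r$ throughout $C$. Hence there are at most $K$ times $t$ for which $X_{t+1}$ lies in $C$, has $\rho_t(X_{t+1})>r$, and is queried. By (R$_\theta$),

$$
\mathbb E\sum_t\mu\{x\in C:\ x\text{ is contested at time }t,\ \rho_t(x)>r\}\le K/b.
$$

If $x\in C$ and $\rho_t(x)\le2r$, then $B(x,\rho_t(x))\subset B(c,3r)$. Moreover, no point lies in more than $\lambda^4$ of the balls $B(c,3r)$. Indeed, a ball of radius $3r$ is covered by $\lambda^4$ balls of radius $3r/16$, each containing at most one center. Therefore

$$
\mathbb E\int W_{N,r}\,d\mu\le\frac Kb\sum_c\mu(B(c,3r))\le\frac{\lambda^4K}b.
$$

Let $W_N'$ be the sum of $W_{N,r}$ over $r=2^{-1},\ldots,2^{-m^2}$. For an independent $X\sim\mu$, Markov's inequality gives $\Pr(W_N'(X)>L/2)\le2\lambda^4/(bm^2)$. By Borel–Cantelli and Fubini, $W'_N(x)\le L/2$ for all large $m$.

Two kinds of terms remain. Those with $\rho_t(x)>1$ are eventually absent, by (2). Those with $\rho_t(x)\le2^{-m^2}$ contribute $O(N2^{-\alpha m^2})=o(1)$, by (A2). ■

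### 3.4. New neighbors have typical labels

With so few relevant arrivals, the new neighbors of $x$ can be described using a family of only $O(L^9)$ selections. Since $\ln L=o(K)$, we can afford a union bound over this family. The details are in Appendix A.

**Lemma 3** *Let $N/4\le s\le t\le N$.*

*(a) Suppose $x$ is contested at times $s,\ldots,t-1$, and let $A$ consist of the members of $\Gamma_K(x,Q_t)$ that arrived after time $s$. Then the number of 1-labels in $A$ is $\eta(x)|A|+o(K)$.*

*(b) If $\mu(B(x,\rho_t(x)))\le L^2/N$, then $v_t(x)=\eta(x)+o(1)$.*

### 3.5. How far the vote can move

**Lemma 4** *Fix a label $y$. Let $\pi=\Pr(Y=y\mid X=x)$, and let $\sigma_n$ be the share of $y$ in the vote at $x$ at time $n$. Suppose $x$ is contested at times $s,\ldots,t-1$, and let $s\le u\le t$. Then, as $s\to\infty$:*

*(a) if $t\ge2s$, then $\sigma_t=\pi+o(1)$;*

*(b) $\sigma_u\le\sigma_s+\pi(1-\sigma_s)+o(1)$;*

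*(c) $\sigma_u\le\sigma_t+(1-\pi)\sigma_s+o(1)$.*

**Proof** Let $N$ be the least power of two with $N\ge t$.

For (a), $x$ is contested at all times in $[t/2,t)$. There are at least $N/4$ of these, and each contributes at least $\mu(B(x,\rho_t(x)))$ to $W_N(x)$. By Lemma 2, this mass is at most $4L/N\le L^2/N$. Now apply Lemma 3(b).

For (b) and (c), first suppose $t\le2s$, so that $N/4\le s\le t\le N$. At these times, using $K$ neighbors changes the share of $y$ by $o(1)$. Call a point *old* if it arrived by time $s$. Suppose $\Gamma_K(x,Q_u)$ contains $z_uK$ old points, of which $\phi_uK$ have label $y$. By Lemma 3(a),

$$
\sigma_u=\phi_u+\pi(1-z_u)+o(1).
$$

Old points can leave $\Gamma_K(x,Q_u)$ as $u$ increases, but cannot enter it. Thus

$$
\phi_u\le\phi_s=\sigma_s+o(1),\qquad\phi_u\le z_u,\qquad0\le\phi_u-\phi_t\le z_u-z_t.
$$

The first two of these give $\sigma_u\le\phi_u+\pi(1-\phi_u)+o(1)$, and then (b). The third gives

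$$
\sigma_u-\sigma_t=(\phi_u-\phi_t)-\pi(z_u-z_t)+o(1)\le(1-\pi)(\phi_u-\phi_t)+o(1),
$$

and then (c).

Now suppose $t>2s$. By (a), $\sigma_u=\pi+o(1)$ for all $2s\le u\le t$, which implies (b) and (c) for such $u$. For $u<2s$, use the case already proved with end time $2s$, and note that $\sigma_{2s}=\sigma_t+o(1)$. ■

The next lemma does not use (R$_\theta$). Its point is that sorting the labels inside a ball has no effect at the moment when all of them vote.

**Lemma 5** $\liminf_n|v_n(x)-\eta(x)|=0$.

**Proof** Fix $\epsilon>0$ and $n_0$. By (A2), there is a ball $B$ centered at $x$ with $0<\mu(B)\le1/n_0^2$, on which $|\eta-\eta(x)|\le\epsilon$. Let $\tau$ be the first time with $|Q_\tau\cap B|\ge k_\tau$; it is almost surely finite. The count grows by at most one per step and $k_n$ is nondecreasing, so $|Q_\tau\cap B|=k_\tau$. Thus $v_\tau(x)$ is the average of the first $k_\tau$ labels queried in $B$.

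We have $\Pr(\tau\le n_0)\le1/n_0$. By (1),

$$
\Pr\big(|v_n(x)-\eta(x)|>2\epsilon\text{ for all }n>n_0\big)\le\frac1{n_0}+\sum_{j\ge k_{n_0}}2e^{-2\epsilon^2j}.
$$

The left side is nondecreasing in $n_0$ and the right side tends to zero. So the left side is zero for every $n_0$. ■

### 3.6. Proof of Theorem 1

Fix $x$, and a run of the process for which the lemmas hold. Write $\eta=\eta(x)$ and $v_n=v_n(x)$. By symmetry, we may assume $\eta<\beta(\theta)$. We will need three inequalities:

$$
\gamma+\eta\theta<\theta,\tag{3}
$$

$$
\gamma(1+\eta)<1-\eta,\tag{4}
$$

$$
\gamma+\min\{\eta\theta,\ (1-\eta)\gamma\}<1/2.\tag{5}
$$

If $\theta\ge2/3$, then (3) and (4) hold for every $\eta<1/2$. The minimum in (5) is at most $\gamma\theta$, as we see by considering $\eta\le\gamma$ and $\eta\ge\gamma$ separately. So the left side of (5) is at most $1-\theta^2$, and all three inequalities hold when $\theta>1/\sqrt2$.

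If $\theta\le1/\sqrt2$, the condition $\eta<\beta(\theta)$ says exactly that $\gamma+\eta\theta<1/2$, which gives (3) and (5). It also implies $\eta<1/3$, which gives (4) since $\gamma<1/2$.

If $x$ is contested at all large times, then $v_n\to\eta$ by Lemma 4(a), and we are done. Otherwise its contested times split into finite *excursions*: stretches $s,\ldots,t-1$ such that $x$ is settled at times $s-1$ and $t$. Since $k_{n+1}/k_n\to1$ and $k_n\to\infty$, we have $v_{n+1}-v_n\to0$. So, from some time on, $x$ can change sides only through an excursion. Also, when $x$ leaves one side, the share of the other label is at most $\gamma+o(1)$.

*Step 1: $x$ is settled on 0 infinitely often.* If not, every late excursion begins and ends on side 1. By Lemma 4(c) with $y=0$, the share of 0-labels during such an excursion is at most $\gamma+\eta\gamma+o(1)$. Between excursions it is below $\gamma$. Then (4) gives $\limsup_n(1-v_n)<1-\eta$, contradicting Lemma 5.

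*Step 2: $x$ is settled on 1 only finitely often.* Consider a late excursion that begins on side 0. By Lemma 4(b) with $y=1$, it ends with $v_t\le\gamma+\eta\theta+o(1)$. By (3), it must therefore end on side 0. Together with Step 1, this proves the claim.

*Step 3: the prediction is eventually correct.* All late excursions now begin and end on side 0. During them, Lemma 4(b) and (c) give

$$
v_u\le\gamma+\min\{\eta\theta,\ (1-\eta)\gamma\}+o(1),
$$

which is eventually below $1/2$ by (5). Between them, $v_n<\gamma$. Hence $T_n(x)=0$ for all large $n$.

Fubini's theorem lets us exchange "almost every $x$" and "almost surely". If $\theta>1/\sqrt2$, the conclusion applies to almost every $x$ with $\eta(x)\ne1/2$. Then

$$
R_n-R^*=\int|2\eta(x)-1|\,1(T_n(x)\ne h^*(x))\,\mu(dx)\to0
$$

by dominated convergence. ■

## 4. Label cost and average risk

The same lemmas bound the price of the safeguard. They also show that a two-thirds majority is enough if risk is averaged over time.

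**Theorem 6** *Under the hypotheses of Theorem 1:*

*(a) The expected number of $t\le n$ for which $X_t$ is contested on arrival is at most $n\,\mu\{x:\gamma\le\eta(x)\le\theta\}+o(n)$. The same bound holds for the expected total number of queries made by (S$_\theta$).*

*(b) If $\theta\ge2/3$, then $(R_1+\cdots+R_n)/n\to R^*$ almost surely.*

**Proof** By Lemma 2, there are at most $N/L$ times $t\in[N/2,N)$ at which $x$ is contested and $\mu(B(x,\rho_t(x)))>L^2/N$. By Lemma 3(b), it follows that for every $\epsilon>0$ the set

$$
\{t:\ x\text{ is contested at time }t\text{ and }|v_t(x)-\eta(x)|>\epsilon\}\tag{6}
$$

has density zero.

If $\eta(x)\notin[\gamma,\theta]$ and $\epsilon$ is small, this set contains every time at which $x$ is contested. Integrating over $x$ and over the process gives (a). The exploration queries of (S$_\theta$) add only $O(\log n)$.

For (b), note that Steps 1 and 2 above used only (3) and (4). So if $\theta\ge2/3$ and $\eta(x)\ne1/2$, then $x$ is settled on the wrong label only finitely often. For small $\epsilon$, all its other errors occur at times in (6). Apply dominated convergence. ■

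## 5. Three examples

In each example, $\eta$ is a constant in $(0,1/2)$. Thus $h^*\equiv0$ and

$$
\mathbb ER_n=R^*+(1-2\eta)\Pr(T_n(X)=1).
$$

Each strategy meets (R0) by tossing an independent coin of bias $1/t$ at time $t$. A query forced by this coin is an *exploration* query.

The first two examples use the uniform measure on the middle-thirds Cantor set, which satisfies (A1) and (A2). At level $\ell$, this set has $2^\ell$ *cells*, each of mass $2^{-\ell}$. Apart from endpoints, which we ignore, a point is closer to everything in its own cell than to anything outside it. So if a cell holds at least $k$ queried points, the $k$ nearest neighbors of any of its points are $k$ consecutive queried points of that cell.

### 5.1. The noise tolerance is exact

The interval $(\beta(\theta),1-\theta)$ is nonempty whenever $\theta<1/\sqrt2$.

**Theorem 7** *Let $1/2<\theta<1/\sqrt2$ and $\beta(\theta)<\eta<1-\theta$. Let $k_n\to\infty$ with $k_n=o(\log n)$. For the Cantor measure, there is a strategy that satisfies (R0), queries every contested point, and has $\limsup_n\mathbb ER_n>R^*$.*

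**Proof** We have $\eta<\gamma$ and $\gamma+\eta(1-\gamma)>1/2$. Choose $\gamma'\in(\eta,\gamma)$ with $\gamma'+\eta(1-\gamma')>1/2$, and a power of two $\delta$ with $\gamma'+3\delta<\gamma$.

Since $k_n=o(\log n)$, there are even times $n_1<n_2<\cdots$ such that $k_t$ is constant on each $[n_i/2,n_i]$ and $n_{i-1}\le n_i^{1/8}$. The strategy always explores and always queries contested points. In addition, it makes *planned* queries during the rounds $(n_i/2,n_i]$.

Consider a round ending at $n$. Put $k=k_n$ and $\ell=\lfloor\frac12\log_2n\rfloor$. For a level-$\ell$ cell $C$, let $C_0$ and $C_1$ be its two leftmost subcells of mass $\delta\mu(C)$, in that order. If $C$ has no queried points at time $n/2$, the following plan is run in it until time $n$.

1. Query every arrival in $C$ until $C$ holds $k$ points.
2. Start with $I=C_1$. Query the next arrival in the middle third of $I$, measured by mass. If its label is 1, keep the part of $I$ to its right; otherwise keep the part to its left. Repeat until $\lfloor\gamma'k\rfloor$ ones have been found, the last at position $z$.
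3. Let $G=C\cap[0,z]$, and let $g$ be the number of phase-1 points in $G$. Wait, and then query every arrival in $C$ during the last $\lfloor((1-\gamma')k-g)/\mu(G)\rfloor$ steps of the round.

At every stage, the ones found in phase 2 lie to the left of the zeros found in phase 2.

*Most cells are empty at time $n/2$.* Let $D$ be a cell of level $\lfloor\ell/2\rfloor$, so that $\mu(D)=\Theta(n^{-1/4})$. With probability $1-o(1)$, the following all hold:

- Nothing arrives in $D$ by time $n^{1/8}$.
- No exploration query lands in $D$ by time $n$.
- For every $j\ge k_{\lfloor n^{1/8}\rfloor}$, fewer than $\gamma j$ of the first $j$ labels queried in $D$ are ones. This follows from (1).

In that case, whenever $D$ holds exactly $k_t$ queried points at a time $t<n/2$, all of $D$ is settled, and it receives no query at time $t+1$. So at time $n/2$ it holds at most $k$ points. It has $\Theta(n^{1/4})$ subcells of level $\ell$, and all but $k$ of them are empty.

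*The plan runs undisturbed.* Fix an empty cell $C$, and suppose for the moment that only planned queries are made in it. The labels in each phase are independent Bernoulli$(\eta)$ variables. With probability $1-o(1)$, the following all hold:

- At most $3\delta k$ phase-1 points lie in $C_0\cup C_1$.
- Any $j$ phase-1 points that are consecutive in position include $\eta j+o(k)$ ones.
- Phase 2 makes $O(k)$ queries, and for each $j$ its first $j$ labels include $\eta j+o(k)$ ones.
- Phases 1 and 2 take $n^{1/2+o(1)}$ steps. Indeed, they wait for $O(k)$ arrivals, each in a set of mass at least $\delta2^{-\ell}3^{-O(k)}$.

Phase 3 queries only during the last $O(k\sqrt n)$ steps, so there is enough time for the plan.

Take any $k$ consecutive queried points of $C$, at any moment between the end of phase 1 and the first query of phase 3. If they all lie in $C_0\cup C_1$, they include at most $(\gamma'+3\delta)k<\gamma k$ ones. Otherwise, the phase-2 points among them form a right-hand segment of the sorted phase-2 list. Such a segment has no greater proportion of ones than the whole list. So the $k$ points include at most $\eta k+o(k)<\gamma k$ ones.

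Thus all of $C$ is settled whenever the plan is declining arrivals. With probability $1-o(1)$, no exploration query lands in $C$ during the round either. The actual queries in $C$ are then exactly the planned ones.

*The final vote is wrong.* With probability $1-o(1)$, phase 3 adds $(1-\gamma')k-g+o(k)$ points to $G$, with a proportion $\eta+o(1)$ of ones. At time $n$, the set $G$ then holds $k+o(k)$ queried points. These include all the ones of phase 2 and none of its zeros. Every $x\in C_0$ ranks $G$ ahead of its complement, so

$$
v_n(x)=\gamma'+\eta(1-\gamma')+o(1)>1/2.
$$

Hence $\Pr(T_{n_i}(X)=1)\ge\delta-o(1)$. ■

### 5.2. The number of neighbors

With too few neighbors, a sampler has no need to sort. It can query everything, and stop locally when a unanimous wrong vote turns up by chance.

**Theorem 8** *Suppose $k_n\le(\ln\ln n)/(2\ln(1/\eta))$ for infinitely many $n$. For the Cantor measure, there is a strategy that satisfies (R0), queries every point whose neighbors are not unanimous, and has $\limsup_n\mathbb ER_n=1-R^*$.*

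**Proof** Let $N$ be a large integer for which the bound on $k_N$ holds. The sequence $k_t$ takes at most $k_N$ values on $[\sqrt N,N]$. So it equals a constant $k$ on some subinterval $[n',n]$ with $\ln(n/n')=\Omega(\ln N/\ln\ln N)$. Fix infinitely many disjoint intervals of this kind, and call them rounds.

Within a round, let $h=2^g$ be the least power of two exceeding $(\ln N)^2$. Designate the levels $\ell$ that are multiples of $g$ and satisfy $hn'\le2^\ell\le n/h$. Their number $M$ is at most $\log_2N$, and is $\Omega(\ln N/(\ln\ln N)^2)$. Call a cell of a designated level *frozen* if it holds exactly $k$ queried points, all labeled 1.

The strategy queries everything, except that during a round it makes only exploration queries in frozen cells. Every point it skips has unanimous neighbors.

Fix $x$, and let $C_1\supset\cdots\supset C_M$ be the designated cells containing it. With probability $1-o(1)$, the following all hold:

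- $C_1$ has no arrival by time $n'$ and no exploration query by time $n$.
- $C_M$ has at least $k$ arrivals by time $n$.
- For every $i<M$, the first $k$ arrivals in $C_i$ miss $C_{i+1}$. This fails with probability at most $Mk/h$.
- For some $i<M$, the first $k$ arrivals in $C_i\setminus C_{i+1}$ all have label 1. These sets are disjoint, so this fails with probability $(1-\eta^k)^{M-1}$, and $\eta^k\ge(\ln N)^{-1/2}$.

Take $i$ as in the last item. Unless a larger cell containing $x$ freezes first, the first $k$ arrivals in $C_i$ are all queried, and $C_i$ freezes. Either way, some cell containing $x$ freezes during the round and stays frozen until time $n$. Thus $\Pr(T_n(x)=1)\to1$ along the ends of the rounds. ■

### 5.3. General metric spaces

The last example involves no adversarial sampler. Its strategy treats the two labels alike and looks only at the vote:

**(S$_{\rm all}$)** Query $Y_n$ unless the nearest queried neighbors of $X_n$ are unanimous. If they are, query it with probability $1/n$.

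This satisfies (R$_\theta$) for every $\theta<1$. With two neighbors, it is strategy (S0) of Dasgupta (2012), augmented by (R0).

**Theorem 9** *Let $2\le k_n=o(\log n)$; the sequence may be constant. There is a compact metric space, with a measure $\mu$ satisfying (A2), on which (S$_{\rm all}$) has*

$$
\limsup_n\mathbb ER_n\ge R^*+\frac{(1-2\eta)\eta^2}{100}.
$$

The excess risk does not shrink as the number of neighbors grows. The proof is in Appendix A, and makes use of the tie-breaking convention of Section 2.

Theorems 7 and 8 show that Theorem 1 is sharp as a statement about all strategies obeying (R0) and (R$_\theta$). Their strategies look at positions as well as votes. They leave open whether (S$_\theta$) itself, run alone in Euclidean space, can manage with a smaller $\theta$ or with fewer neighbors.

## Appendix A. Proof details

### Proof of Lemma 3

Fix $x$ and $N$, and write $F(r)=\mu(B(x,r))$. For $1\le u\le N$, put

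$$
p_u=\frac{L^2}N+1\big(u>N/4\text{ and }x\text{ is contested at time }u-1\big)\,F(\rho_{u-1}(x)).
$$

This is $\mathcal F_{u-1}$-measurable. Call time $u$ *exposed* if

$$
F(d(x,X_u))\le p_u\qquad\text{and}\qquad p_1+\cdots+p_u\le2L^2.
$$

Since $p_1+\cdots+p_N=L^2+W_N(x)$, Lemma 2 shows that the second condition holds automatically for large $m$.

The set $E_p=\{z:F(d(x,z))\le p\}$ has mass at most $p$. So the expected number of exposed times is at most $2L^2$. With probability at least $1-2/L$, there are at most $L^3$ of them.

*A fixed grid separates the exposed points.* Let $\delta=L^{-5}$ and $J=\lceil2L^5\ln N\rceil$. For $0\le j\le J$, set

$$
g_j=(1-\delta)^j,\qquad r_j=\inf\{r\ge0:F(r)\ge g_j\},
$$

where $r_0$ may be infinite. The closed ball of radius $r_j$ about $x$ has mass at least $g_j$, and the open ball has mass at most $g_j$. Since $g_J\le N^{-2}$, with probability at least $1-1/N$ each of $X_1,\ldots,X_N$ lies on one of the spheres $\{z:d(x,z)=r_j\}$ or in one of the shells

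$$
S_j=\{z:r_{j+1}<d(x,z)<r_j\},\qquad0\le j<J.
$$

If $E_p$ meets $S_j$, it contains $B(x,r_{j+1})$, and so

$$
\mu(E_p\cap S_j)\le\min(p,g_j)-(1-\delta)g_j\le\delta p.
$$

Thus, given an exposed point in some shell, the expected number of later exposed points in that shell is at most $2\delta L^2$. The expected number of pairs of exposed points sharing a shell is then at most $4\delta L^4=4/L$. With probability at least $1-4/L$, there are no such pairs.

*A small family of selections.* Take an integer $i\le L^3$ and a set $G$ of the form $\{z:d(x,z)<r_j\}$ or $\{z:d(x,z)=r_j\}$. Starting from the $i$th exposed time, select the times $u$ that are exposed, queried, and have $X_u\in G$. This is a selection in the sense of Section 2.

There are at most $2L^3(J+1)=O(L^9)$ such selections. By (1), with probability $1-O(1/L)$ every one of them satisfies

$$
\max_{l\le K}|M_l|\le\sqrt{5K\ln L}=o(K).\tag{7}
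$$

All these failure probabilities are summable over $m$, because $L\ge m^4$. So, almost surely, all the events above hold for large $m$.

*Describing the neighbors.* In part (a), any $X_u\in A$ has $d(x,X_u)\le\rho_t(x)\le\rho_{u-1}(x)$, and $x$ is contested at time $u-1\ge N/4$. Hence $u$ is exposed. For part (b), take $A=\Gamma_K(x,Q_t)$ and use $s=0$ in what follows. Any $X_u\in A$ then has $F(d(x,X_u))\le L^2/N$, so again $u$ is exposed.

In both cases, let $P$ be the set of queried, exposed points that arrived during $(s,t]$. Then $A$ is an initial segment of $P$ in the ranking used by $x$. We may assume $A$ is nonempty. Let $X_w$ be its lowest-ranked member.

- If $X_w\in S_j$, it is the only exposed point in that shell. So $A$ consists of the points of $P$ at distance less than $r_j$.
- If $d(x,X_w)=r_j$, then $A$ consists of the points of $P$ at distance less than $r_j$, together with those at distance exactly $r_j$ that arrived during $[w,t]$.

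Thus $A$ is a disjoint union of at most two initial stretches of our selections, each of length at most $K$. By (7), the sum of $Y_u-\eta(X_u)$ over $A$ is $o(K)$.

Finally, $A\subset B(x,\rho_{N/4}(x))$. By (2) and continuity, $\eta(X_u)=\eta(x)+o(1)$ uniformly on $A$. This proves (a). It also proves (b), since $k_t=(1-o(1))K$. ■

### Proof of Theorem 9

*The space.* Let $\mathcal X=\prod_{m\ge1}\{0,1,\ldots,D_m\}$. If two sequences first differ in coordinate $m$, where they take values $i<j$, define their distance to be

$$
4^{-m}\Big(1+\frac j{D_m+1}\Big)\ \text{ if }i=0,\qquad2\cdot4^{-m}\ \text{ if }i>0.
$$

To check the triangle inequality for three points, look at the first coordinate $m$ where they do not all agree. If all three differ there, their distances lie in $[4^{-m},2\cdot4^{-m}]$. Otherwise two of the distances are equal and the third is smaller. The metric induces the product topology, so $\mathcal X$ is compact.

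Under $\mu$, the coordinates are independent. Coordinate $m$ is 0 with probability $w_m$, and is otherwise uniform on $\{1,\ldots,D_m\}$. Fixing the first $m-1$ coordinates at nonzero values gives a cylinder of mass $q_m=\prod_{j<m}(1-w_j)/D_j$.

The parameters are chosen recursively. Given $q_m$, take a large multiple $n_m$ of 4 such that $k_t$ is constant on $[n_m/4,n_m]$. This is possible because $k_n=o(\log n)$. Set

$$
w_m=\frac1{n_mq_m},\qquad D_m=n_m^3.
$$

The error terms below tend to zero as $n_m\to\infty$ with $q_m$ fixed, uniformly in the later parameters. We take $n_m>n_{m-1}$ large enough that they are at most $1/m$, and that $w_m\le2^{-m-1}$.

Every value of every coordinate has probability at most $1/2$. Hence $\mu(B(x,r))=O(\sqrt r)$, and (A2) holds.

*One cylinder.* Fix $m$, and write $n=n_m$, $q=q_m$, $k=k_n$. Let $C$ be one of the cylinders of mass $q$ described above. The value of coordinate $m$ divides $C$ into *children*. Child 0, which we call the *hub* $H$, has mass $1/n$.

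With probability at least $1/(4e)$, exactly one of $X_1,\ldots,X_n$ lies in $H$, and it arrives at a time $\tau\in(n/4,n/2]$. Condition on this event and on $\tau$. The other arrivals are then independent draws from $\mu$ conditioned on $\mathcal X\setminus H$. With probability $1-o(1)$, the following all hold:

- No child of $C$ receives two arrivals by time $n$.
- Before time $\tau$, exploration puts $\Omega(q\ln n)$ queried points in $C$, which is more than $k$.
- The fraction of ones among all labels queried in $C$ before time $\tau$ is $\eta+o(1)$. This follows from (1), summed over the possible numbers of labels.
- The arrivals in $C$ during $(n/2,n]$ include $k-1$ in succession that have label 1. This is because $\eta^k=n^{-o(1)}$.

Permuting the non-hub children of $C$ preserves $\mu$, and preserves all distances between points outside $H$. It therefore changes no decision made before time $\tau$. So, given the queried labels and that the arrivals occupy distinct children, the child indices of the queried points in $C$ are in uniformly random order.

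The point $X_\tau$ ranks these points by child index. Its two nearest neighbors are thus a uniformly random pair, and they disagree with probability $2\eta(1-\eta)+o(1)$. In that case $X_\tau$ is queried. Independently, it has label 1 with probability $\eta$. Also independently, no exploration coin succeeds during $(\tau,n]$, with probability $\prod_{t=\tau+1}^n(1-1/t)=\tau/n\ge1/4$.

Suppose all of this happens. After time $\tau$, a point in a previously unvisited child of $C$ ranks $X_\tau$ first. The other queried points of $C$ are tied, so its remaining neighbors are the $k-1$ most recent of them. The strategy therefore queries every arrival in $C$ until these $k-1$ labels are all 1, and then makes no further query in $C$ up to time $n$. By the last item in the list, this state is reached. At time $n$, the prediction is 1 on every unvisited child, and these make up a $1-o(1)$ fraction of $C$.

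*The risk.* The cylinders $C$ have total mass $\prod_{j<m}(1-w_j)\ge1/2$. Hence

$$
\Pr(T_{n_m}(X)=1)\ \ge\ \frac12\cdot\frac1{4e}\cdot2\eta(1-\eta)\cdot\eta\cdot\frac14-o(1)\ \ge\ \frac{\eta^2}{32e}-o(1).
$$

Since $32e<100$, the theorem follows. ■
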